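# Sketching with Noisy Copies: An Ω(1/ε) Communication Lower Bound for High-Dimensional Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching lets clients train a model with $p$ parameters to relative error $\epsilon$ while exchanging about $r\log(1/\epsilon)$ numbers each. Here $r$ is the ratio of a nuclear-norm bound on the loss Hessian to the Polyak–Łojasiewicz constant. This guarantee presumes that all clients hold exactly the same sketching matrix. We show that it cannot survive any fixed amount of disagreement.

Suppose each client's copy of the shared Gaussian randomness carries independent Gaussian noise of relative variance $\lambda\in(0,1]$. For $104\le r\le p$ and $\epsilon<1/4$, every interactive protocol that leaves each client with an accurate model needs, in the worst case,
$$\Omega\Big(\min\Big\{\lambda r/\epsilon,\ \sqrt{\lambda pr/\ln(2/\lambda)}\Big\}\Big)$$
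bits on some client's link. For exponentially large $p$, least squares with two samples already forces the first term.

When one client knows the whole loss and $p\ge r/\epsilon^2$, the optimal cost is $\Theta(\lambda r/\epsilon+r\ln(1/\epsilon))$ bits. For arbitrarily distributed data with bounded gradients, a linear sketching protocol attains the $1/\epsilon$ rate up to logarithms, with a worse dependence on $r$ and $\lambda$.

## 1 Introduction

In sketching-based distributed learning, clients multiply their updates by a random matrix $R$, the server averages the results, and the clients decode the average with $R^\top$. Analyses based on smoothness alone pay a factor of the dimension $p$ for this compression [2]. Shrivastava et al. [1] remove the factor by using the spectrum of the loss Hessian. With one local step per round, their guarantee has two properties: the sketch size is polylogarithmic in $p$, and the number of rounds is logarithmic in $1/\epsilon$.

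Their algorithm never transmits the model. Each client builds its own copy of $R$ and updates its own replica of the parameters. The replicas agree only because the copies of $R$ agree. It is natural to ask for a guarantee that tolerates slightly different copies, as would arise if the randomness were read from a noisy beacon or an analog device.

We prove that no algorithm can keep both properties under such noise. The lower bound permits nonlinear coding, unlimited computation, any number of local steps, and any attempt to reconcile the copies or to send a new seed. Table 1 summarizes the bounds. Our contributions are:

1. A lower bound of $\Omega(\lambda r/\epsilon)$ bits once $p\ge r/\epsilon^2$ (Theorem 1). For fixed $\lambda>0$ and $r$, this is exponentially larger than the cost with exact copies.
2. The same bound for two-sample least squares in exponentially large dimension (Theorem 2).
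3. The optimal cost, up to absolute constants, when one client knows the loss and $p\ge r/\epsilon^2$ (Theorem 3).
4. A linear protocol for heterogeneous nonconvex losses with bounded gradients, whose dependence on $\epsilon$ is optimal up to logarithms in high dimension (Theorem 4).

| Result | Copies | Communication per client | Setting |
|---|---|---|---|
| [1, Theorem 1] | exact | $\tilde O(r\ln(1/\epsilon))$ | deep networks |
| Counting, as in [7, 8] | exact | $\Omega(r\ln(1/\epsilon))$ | $p\ge r$ |
| Theorem 1 | noisy | $\Omega(\lambda r/\epsilon)$ | $p\ge r/\epsilon^2$ |
| Theorem 3 | noisy | $\Theta(\lambda r/\epsilon+r\ln(1/\epsilon))$ | one informed client, $p\ge r/\epsilon^2$ |
| Theorem 4 | noisy | $\tilde O\big(r^4G^2/(\tau\Delta\epsilon)\big)$ | gradients bounded by $G$ |

Table 1: Communication bounds. The parameters are defined in Section 3. Our lower bounds assume $r\ge104$.

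## 2 Related Work

**Sketching.** FetchSGD [3] avoids dimension dependence through a heavy-hitter assumption. CORE [4] and Shrivastava et al. [1] use the Hessian spectrum instead. Recent work studies accelerated shared-sketch methods [5] and Gaussian search directions under a pointwise nuclear-norm bound [6]. Our Lemma C.1 is a standard smoothing estimate of the kind used in [6]. The distributed methods among these all assume identical copies of the randomness.

**Communication lower bounds.** The bounds of Tsitsiklis and Luo [7] and of Alistarh and Korhonen [8] are linear in the dimension and logarithmic in $1/\epsilon$. For the losses considered here, their counting argument gives $\Omega(r\ln(1/\epsilon))$ bits. To our knowledge, no bound polynomial in $1/\epsilon$ was known for this class with correlated randomness.

**Imperfectly shared randomness.** The model comes from [9, 10]. Canonne et al. [10], the closest earlier work, show that correlated Gaussian sketches still estimate inner products, which is the idea behind our upper bounds. They also prove an exponential gap between exact and noisy sharing for a promise problem, sparse gap inner product, using an invariance principle. Our gap concerns a basic learning task, is tight up to constants in Theorem 3, and appears in polynomial dimension.

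**Tools.** Hypercontractivity limits agreement on discrete strings [11, 12] and locality-sensitive hashing [13]. Lemma A.1 adapts this idea to approximate agreement on a direction. Lemma B.2 is a regularized form of the transforms of Forster [14] and Tyler [15].

**Notation.** $\|\cdot\|_*$ is the nuclear norm. $\tilde O$ hides logarithmic factors, including $\ln p$. The symbol $c_0$ denotes a sufficiently small positive absolute constant.

## 3 Distributed Learning with Noisy Sketches

### 3.1 Losses

There are $C\ge2$ clients with twice continuously differentiable losses $\mathcal L_c:\mathbb R^p\to\mathbb R$. Their average $\mathcal L$ has a finite infimum $\mathcal L^*$. We write $\mathrm{gap}(\theta)=\mathcal L(\theta)-\mathcal L^*$.

**Assumption 3.1 (Hessian).** $\|\nabla^2\mathcal L_c(\theta)\|_*\le\tau$ for all $c$ and $\theta$.

**Assumption 3.2 (PL condition).** $\|\nabla\mathcal L(\theta)\|^2\ge2\mu\,\mathrm{gap}(\theta)$ for all $\theta$, and $\mathrm{gap}(0)\le\Delta$.

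The parameters are known to everyone, and $r=\tau/\mu\ge1$.

Assumption 3.1 abstracts the structure used in [1]. There the Hessian is a Gauss–Newton term plus a predictor-Hessian term. For a convex pointwise loss, their nuclear norms are at most $c_s\varrho^2$ and $\kappa c_lc_H/\sqrt m$ in the notation of that paper, where $m$ is the network width.

### 3.2 Protocols

Let $X$ be a standard Gaussian vector of any finite length. Client $c$ sees
$$X+\sqrt\lambda\,Z_c ,$$
where the $Z_c$ are independent standard Gaussian vectors. Every party also has private coins.

A protocol has *budget* $B$, an integer $B\ge1$, if the exchange between each client and the server follows a binary protocol tree of depth at most $B$. All maps are assumed measurable.

Fix $0<\epsilon<1/4$. A model $\theta$ is *accurate* if $\mathrm{gap}(\theta)\le\epsilon\Delta$. A protocol *succeeds* on a class of instances if, on each instance, each client outputs an accurate model with probability at least $2/3$. Different clients may output different models.

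### 3.3 Where Existing Analyses Use Exact Copies

The following picture is informal. If client $c$ holds $R+\sqrt\lambda Z_c$, decoding a message $z$ adds an error $\sqrt\lambda Z_c^\top z$ to its replica. The sketching error common to all replicas appears in later gradients and gets corrected. The private error does not, because the other clients never evaluate their losses at this replica.

Moving a distance $D$ with $B$ sketched coordinates leaves private variance about $\lambda D^2/B$ in every direction. The resulting loss is about $\lambda\tau D^2/B$. With $D^2\approx\Delta/\mu$, this suggests $B\approx\lambda r/\epsilon$. The difficulty is to prove that no interactive scheme repairs the error more cheaply.

## 4 Communication Bounds

### 4.1 Lower Bounds

**Theorem 1.** *Let $0<\lambda\le1$ and $104\le r\le p$. Every protocol that succeeds under Assumptions 3.1 and 3.2 has budget*
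$$B\ge c_0\min\Big\{\frac{\lambda r}{\epsilon},\ \sqrt{\frac{\lambda pr}{\ln(2/\lambda)}}\Big\}.$$

*More precisely, normalize $\mu=1/4$ and $\Delta=1/2$, and let $0<h\le r/104$. The bound with $ph$ in place of $pr$ holds already when $\mathcal L$ is the squared loss on two samples of a predictor whose Hessians have nuclear norm at most $h$. Both statements hold even if client 1 is told $\mathcal L$.*

Taking $p=\lceil r/\epsilon^2\rceil$ rules out a budget polylogarithmic in both $p$ and $1/\epsilon$, for every fixed $\lambda>0$. The conclusion persists under the nearly linear scaling of [1]. With $h\asymp m^{-1/2}$, $p\asymp m^2$ and $\lambda$ fixed, the second term is of order $p^{3/8}$.

For budgets that do not depend on $p$ at all, linear predictors are already hard.

**Theorem 2.** *Let $0<\lambda\le1$ and $r\ge104$. Suppose a protocol succeeds on all instances satisfying Assumptions 3.1 and 3.2 in which $\mathcal L$ is a linear least-squares loss with two samples. Then*
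$$B\ge c_0\,\lambda\min\Big\{\frac r\epsilon,\ \frac{\ln p}{\ln(2/\lambda)}\Big\}.$$

Both proofs study a client without data. Its output direction either falls in one of a few popular regions or is spread out. The hard instance is designed so that the popular regions are useless. A spread-out direction cannot be predicted by the other parties to within a small multiple of $\sqrt\lambda$, even after interaction. They therefore cannot steer it into a thin random slab. Appendices A and B give the proofs.

**Remark 4.1.** The proofs use the noise model only through inequality (2) below. By Bonami's inequality [17], they also apply to random signs with independent flips. In that case $\lambda$ is defined by requiring each copy to have correlation $(1+\lambda)^{-1/2}$ with the original.

### 4.2 One Informed Client

**Theorem 3.** *Let $0\le\lambda\le1$, and suppose client 1 is told $\mathcal L$. Under Assumptions 3.1 and 3.2, in every dimension, some protocol succeeds with budget*
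$$O\Big(\frac{\lambda r}{\epsilon}+r\ln\frac1\epsilon\Big).$$
*If $r\ge104$ and $p\ge r/\epsilon^2$, this is optimal up to an absolute constant.*

In this setting the noise is harmless exactly when $\lambda=O(\epsilon\ln(1/\epsilon))$. The proof is in Appendix C.1.

### 4.3 Arbitrarily Distributed Data

For the general problem, we sketch the accumulated update in each round, so every replica is rebuilt from fresh randomness. Below, $R_c=R+\sqrt\lambda Z_c$, where $R$ and the $Z_c$ are $b\times p$ matrices with independent $N(0,1/b)$ entries. The map $\mathrm{clip}_G$ is projection onto the ball of radius $G$.

**Algorithm 1 (Re-sketching).** Each client starts with $d_c=0$. For $t=0,\dots,T$, with fresh matrices:

1. Client $c$ sends $R_cd_c$.
2. The server broadcasts $z=\frac1C\sum_cR_cd_c$.
3. Client $c$ forms $\theta_c=R_c^\top z-\frac\lambda Cd_c$.
4. If $t<T$, it sets $d_c\leftarrow d_c-\frac1\tau\mathrm{clip}_G(\nabla\mathcal L_c(\theta_c))$. If $t=T$, it outputs $\theta_c$.

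**Theorem 4.** *Let $0\le\lambda\le1$. In addition to Assumptions 3.1 and 3.2, suppose that $\|\nabla\mathcal L_c(\theta)\|\le G$ whenever $\mathrm{gap}(\theta)\le2\Delta$, where $G^2\ge\tau\Delta$. Set*
$$T=\lceil r\ln(100/\epsilon)\rceil,\qquad b=\lceil5\cdot10^4\,T^3G^2/(\tau\Delta\epsilon)\rceil .$$
*Then Algorithm 1 succeeds. Each client exchanges $O\big(\frac{r^4G^2}{\tau\Delta}\cdot\frac{\ln^4(1/\epsilon)}{\epsilon}\big)$ numbers, rounded to $O(\ln(pbCT))$ bits each.*

The hard instances of Theorems 1 and 2 satisfy this gradient bound with $G^2=8\tau\Delta$. Indeed, their client losses are nonnegative, $\tau$-smooth and at most $2\,\mathrm{gap}$. So the exponent of $1/\epsilon$ cannot be improved in high dimension. The proof is in Appendix C.2.

## 5 Discussion and Conclusion

A small Hessian nuclear norm removes the dimension from the communication cost, up to logarithms, even when the sketches disagree. Keeping linear convergence as well requires the noise level to shrink with the target error.

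**Limitations.** The lower bounds concern the class defined by Assumptions 3.1 and 3.2, and not the particular feed-forward architecture of [1]. The predictor in Theorem 1 may have exponentially many terms, so that theorem does not rule out pseudorandom seeds for efficiently computable losses. We do not claim that the terms depending on $p$ are tight. For arbitrarily distributed data, the optimal dependence on $r$, $G$ and $\lambda$ remains open.

## A Spread-Out Outputs Cannot Be Steered

Call client 2 the *receiver* and give it the zero loss. Give every other client the loss $\frac C{C-1}\mathcal L$. Merge those clients and the server into a *sender*, who is told $\mathcal L$ and $X$. Let $y$ consist of the receiver's noisy copy and private coins. Let $x$ consist of $X$ and the noise and coins of all other parties.

There are at most $2^B$ transcripts $\pi$ on the receiver's link. By the rectangle property of protocol trees, the transcript $\Pi$ equals $\pi$ exactly when $x\in\mathcal A_\pi(\mathcal L)$ and $y\in\mathcal B_\pi$, for suitable sets. The receiver then outputs $F_\pi(y)$. Neither $\mathcal B_\pi$ nor $F_\pi$ depends on $\mathcal L$. With $m_\pi(x)=\Pr(y\in\mathcal B_\pi\mid x)$, we have
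$$\sum_\pi \mathbf 1\{x\in\mathcal A_\pi(\mathcal L)\}\,m_\pi(x)=1.\tag{1}$$

Nelson's theorem [16] states that $\mathbb E[\psi(U)\phi(V)]\le\|\psi\|_2\|\phi\|_{1+\rho^2}$ for $\rho$-correlated standard Gaussian vectors $U,V$ and nonnegative $\psi,\phi$. By Jensen's inequality, this remains true when independent private variables are added to each side.

Here $\rho^2=1/(1+\lambda)$. Put $\vartheta=\lambda/(2+\lambda)\in[\lambda/3,\lambda/2]$, so that $\frac1{1+\rho^2}=\vartheta+\frac{1-\vartheta}2$. Interpolating between $L^1$ and $L^2$ gives
$$\mathbb E[\psi(x)\phi(y)]\le\|\psi\|_2\,\|\phi\|_1^{\vartheta}\,\|\phi\|_2^{1-\vartheta}.\tag{2}$$

Let $S$ be a set of values of $y$, and let $u$ be a unit-vector-valued function on $S$. We call $(S,u)$ *$M$-spread* if
$$\Pr\big(y\in S,\ \langle u(y),w\rangle\ge\tfrac12\big)\le1/M\quad\text{for every unit vector }w .$$

**Lemma A.1.** *If $(S,u)$ is $M$-spread with $M\ge1$, then every unit-vector-valued function $v(x)$ satisfies*
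$$\Pr\big(y\in S,\ \|u(y)-v(x)\|\le\sqrt\vartheta/2\big)\le2M^{-\vartheta/4}.$$

*Proof.* Let $t=\sqrt{2\ln M}$ and $g\sim N(0,I_p)$. Define
$$\phi_g(y)=\mathbf 1_S(y)\,e^{t\langle g,u(y)\rangle-t^2},\qquad\psi_g(x)=e^{t\langle g,v(x)\rangle-t^2}.$$
For unit vectors $u,v$ we have $\mathbb E_g e^{t\langle g,u+v\rangle-2t^2}=M^{-\|u-v\|^2}$. Hence $\mathbb E_g\|\psi_g\|_2^2=1$ and $\mathbb E_g\|\phi_g\|_2^2\le1$.

Let $y'$ be an independent copy of $y$. Unit vectors with inner product below $1/2$ are more than $1$ apart, so spreadness gives
$$\mathbb E_g\|\phi_g\|_1^2=\mathbb E\big[\mathbf 1_S(y)\mathbf 1_S(y')M^{-\|u(y)-u(y')\|^2}\big]\le2/M.$$

Now average (2) over $g$ and apply Hölder's inequality with exponents $2$, $2/\vartheta$ and $2/(1-\vartheta)$. This yields
$$\mathbb E\big[\mathbf 1_S(y)M^{-\|u(y)-v(x)\|^2}\big]\le(2/M)^{\vartheta/2}.$$
On the event in the statement, the integrand is at least $M^{-\vartheta/4}$. ∎

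**Lemma A.2.** *Let $\nu$ be a measure of mass at most one on the unit sphere, and let $\beta,\delta>0$. Suppose $\nu\{u:\mathrm{dist}(u,V)\le\beta\}\le\delta$ for every subspace $V$ of dimension less than $k$. Then for $g\sim N(0,I_p)$,*
$$\Pr_g\big(\nu\{u:|\langle g,u\rangle|\le\delta\beta\}>4\delta\big)\le2^{-k}.$$

*Proof.* Fix $u_1,\dots,u_k$, and let $s_j$ be the distance from $u_j$ to the span of its predecessors. Given the earlier inner products, $\langle g,u_j\rangle$ is Gaussian with standard deviation $s_j$. Therefore
$$\Pr_g\big(|\langle g,u_j\rangle|\le\delta\beta\text{ for all }j\big)\le\prod_{j=1}^k\big(\delta+\mathbf 1\{s_j\le\beta\}\big).$$
Integrate $u_k,\dots,u_1$ against $\nu$, in that order. This bounds the $k$-th moment of $\nu\{u:|\langle g,u\rangle|\le\delta\beta\}$ by $(2\delta)^k$. Markov's inequality finishes the proof. ∎

From now on, set
$$k=B+7,\qquad\beta=\sqrt\vartheta/6,\qquad M=\big(2\cdot10^4\cdot2^B(3/\beta)^k\big)^{4/\vartheta}.$$
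Then
$$\ln M=O\big(B\lambda^{-1}\ln(2/\lambda)\big).\tag{3}$$

**Proposition A.3.** *For each $\pi$, fix a unit-vector-valued map $u_\pi$ on $\mathcal B_\pi$ and a set $S_\pi\subseteq\mathcal B_\pi$ such that $(S_\pi,u_\pi)$ is $M$-spread. Let $g_1,g_2\sim N(0,I_p)$ be independent of each other and of $(x,y)$. Let the sender's input be any function of $(g_1,g_2)$. With probability at least $0.93$, the vector $u=u_\Pi(y)$ satisfies both of the following:*

1. *$\langle g_1,u\rangle\le\sqrt{12B}$.*
2. *If $y\in S_\Pi$, then $|\langle g_2,u\rangle|>\sqrt\vartheta/600$.*

*Proof.* Given $y$, there are at most $2^B$ candidates $u_\pi(y)$, and they do not depend on $g_1$. So item 1 fails with probability at most $2^Be^{-6B}<0.01$.

For item 2, define
$$\chi_\pi(x)=\sup_{\|v\|=1}\Pr\big(y\in S_\pi,\ \|u_\pi(y)-v\|<3\beta\ \big|\ x\big).$$
The balls are open, so the supremum may be restricted to a countable dense set. Apply Lemma A.1 to the maximizer over finite subsets of that set. Monotone convergence gives $\mathbb E\chi_\pi\le2M^{-\vartheta/4}$.

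Call $(\pi,x)$ *exceptional* if $m_\pi(x)\le100(3/\beta)^k\chi_\pi(x)$. For any input, $(\Pi,x)$ is exceptional with probability at most
$$\sum_\pi\mathbb E\big[m_\pi(x)\mathbf 1\{(\pi,x)\text{ exceptional}\}\big]\le200\cdot2^B(3/\beta)^kM^{-\vartheta/4}=0.01.$$

For a non-exceptional pair, define
$$\nu_{\pi,x}(\cdot)=\Pr\big(y\in S_\pi,\ u_\pi(y)\in\cdot\ \big|\ x\big)/m_\pi(x).$$
This measure has mass at most one and does not depend on the sender's input.

Let $\dim V<k$. The unit sphere of $V$ has a $\beta$-net of size at most $(3/\beta)^k$. A unit vector within $\beta$ of $V$ is within $(\sqrt2+1)\beta<3\beta$ of a net point. Hence
$$\nu_{\pi,x}\{u:\mathrm{dist}(u,V)\le\beta\}\le(3/\beta)^k\chi_\pi(x)/m_\pi(x)\le0.01.$$

Apply Lemma A.2 with $\delta=0.01$, and take a union bound over $\pi$. For each $x$, outside a set of $g_2$ of probability $2^{B-k}<0.01$, every non-exceptional $\pi$ satisfies
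$$\nu_{\pi,x}\{u:|\langle g_2,u\rangle|\le\sqrt\vartheta/600\}\le0.04.$$
Averaging over $\pi$ with the weights in (1), item 2 fails with probability at most $0.01+0.01+0.04$. ∎

## B Proofs of the Lower Bounds

### B.1 The Hard Instances

Rescaling the loss and the parameters leaves $r$ unchanged. So we take $\mu=1/4$, $\Delta=1/2$ and $\tau=r/4$. Put $\omega=r/104\ge1$, and consider
$$\mathcal L(\theta)=\tfrac12\big(\langle a_1,\theta\rangle-N(\theta)\big)^2+\tfrac\omega2\langle a_2,\theta\rangle^2.\tag{4}$$
This is the mean squared error of the predictions $\langle a_1,\theta\rangle-N(\theta)+1$ and $\sqrt\omega\langle a_2,\theta\rangle$ against the labels $1$ and $0$. Call $(a_1,a_2)$ *regular* if its Gram matrix has eigenvalues in $[3/4,5/4]$.

**Lemma B.1.** *Let $(a_1,a_2)$ be regular. Let $N$ be a $C^2$ function with $N(0)=1$ that satisfies, everywhere,*
$$N\ge1,\qquad\|\nabla N\|\le\tfrac13,\qquad|\langle a_1,\theta\rangle-N(\theta)|\cdot\|\nabla^2N(\theta)\|_*\le9\omega.$$
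*Then the instance satisfies Assumptions 3.1 and 3.2 with $\mathcal L^*=0$. Every accurate $\theta$ satisfies*
$$\langle a_1,\theta\rangle>\tfrac12N(\theta),\qquad|\langle a_2,\theta\rangle|\le2\sqrt{\epsilon/\omega}\,\langle a_1,\theta\rangle.\tag{5}$$

*Proof.* The matrix with rows $a_1-\nabla N$ and $a_2$ has smallest singular value at least $\sqrt{3/4}-1/3>1/2$. Multiplying the second row by $\sqrt\omega\ge1$ preserves this bound. Thus $\|\nabla\mathcal L\|^2\ge\mathcal L/2$.

A smooth function that is bounded below has points with arbitrarily small gradient. So $\mathcal L^*=0$, and the PL condition holds with $\mu=1/4$. Also $\mathcal L(0)=1/2$, and
$$\|\nabla^2\mathcal L\|_*\le\big(\sqrt{5/4}+\tfrac13\big)^2+\tfrac54\omega+9\omega\le13\omega=\tau/2.$$
Since $C/(C-1)\le2$, Assumption 3.1 follows.

An accurate $\theta$ has $|\langle a_1,\theta\rangle-N(\theta)|\le\sqrt\epsilon<1/2$ and $|\langle a_2,\theta\rangle|\le\sqrt{\epsilon/\omega}$. Together with $N\ge1$, these give (5). ∎

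Both theorems use the following argument. Suppose that $B\le c_0\lambda r/\epsilon$. We will choose a matrix $0\prec\Sigma\preceq I$ with $\mathrm{tr}\,\Sigma\ge p/2$, depending only on the protocol. Set
$$a_i=\Sigma^{1/2}g_i/\sqrt{\mathrm{tr}\,\Sigma}.$$
Let $u_\pi(y)$ be the direction of $\Sigma^{1/2}F_\pi(y)$, or a fixed unit vector if $F_\pi(y)=0$.

The expected squared Frobenius distance from the Gram matrix to $I_2$ is $6\,\mathrm{tr}(\Sigma^2)/(\mathrm{tr}\,\Sigma)^2\le12/p$. So for $p\ge19200$, the pair is regular with probability at least $0.99$. When it is not regular, give the sender any valid instance.

Suppose the sets $S_\pi$ make the directions $M$-spread. Let $\mathcal E$ be the event that the pair is regular and both conclusions of Proposition A.3 hold. Then $\Pr(\mathcal E)\ge0.92$. On $\mathcal E$, if the output is accurate, (5) gives
$$|\langle g_2,u\rangle|\le2\sqrt{12B\epsilon/\omega}\le\sqrt\vartheta/600$$
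for small $c_0$. Consequently,
$$\text{on }\mathcal E,\text{ an accurate output has }y\notin S_\Pi.\tag{6}$$
It remains to choose $\Sigma$, $N$ and the sets $S_\pi$ so that accuracy also forces $y\in S_\Pi$.

### B.2 Proof of Theorem 1

It suffices to prove the refined statement, since $h=r/104$ gives the first one. Suppose that $B\le c_0\lambda r/\epsilon$ and $B\le c_0\sqrt{\lambda ph/\ln(2/\lambda)}$. Since $h\le p$, we have $B\le2c_0p$. In particular $p\ge19200$ for small $c_0$. Take $\Sigma=I$.

**Removing popular directions.** For each $\pi$, start with $S_\pi=\mathcal B_\pi$. While some unit vector $w$ violates $M$-spreadness, record $w$ and delete $\{y:\langle u_\pi(y),w\rangle\ge1/2\}$ from $S_\pi$. Each deletion removes probability more than $1/M$. Over all $\pi$, we record vectors $w_1,\dots,w_J$ with $J\le2^BM$.

**Penalizing them.** Let $q$ be the least even integer with $q\ge B+\log_2M$. Set $\sigma=4\sqrt{12B/p}$ and $\gamma=\min\{1,\sqrt h\}/8$. By (3) and the assumed bound on $B$, for small $c_0$ we have
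$$\sigma\le1/16,\qquad4q\sigma^2\le h/2.$$
Define
$$N_0(\theta)=\Big(1+\sigma^q\sum_{j=1}^J\langle w_j,\theta\rangle^q\Big)^{1/q},\qquad N(\theta)=\sqrt{N_0(\theta)^2+\gamma^2\langle a_1,\theta\rangle^2}.$$
The function $N$ is smooth, and it is convex because it is a norm of an affine function. Also $N\ge1$ and $N(0)=1$.

Put $t_j=\sigma\langle w_j,\theta\rangle/N_0(\theta)$. Then $\sum_jt_j^q\le1$ and $J^{1/q}\le2$. Hölder's inequality gives $\sum_j|t_j|^{q-1}\le2$ and $\sum_jt_j^{q-2}\le4$. Differentiating,
$$\nabla N_0=\sigma\sum_jt_j^{q-1}w_j,$$
$$\nabla^2\big(N_0^2/2\big)=(q-1)\sigma^2\sum_jt_j^{q-2}w_jw_j^\top-(q-2)\nabla N_0\nabla N_0^\top.$$

It follows that $\|\nabla N\|\le2\sigma+\gamma\|a_1\|<1/3$ for a regular pair. By convexity,
$$N\|\nabla^2N\|_*=N\,\mathrm{tr}\nabla^2N\le\mathrm{tr}\nabla^2(N^2/2)\le4q\sigma^2+\tfrac54\gamma^2\le h.$$
So the predictor Hessians have nuclear norm at most $h$. Moreover $|\langle a_1,\theta\rangle-N|\le(1+1/\gamma)N$, and
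$$(1+1/\gamma)h=h+8\max\{h,\sqrt h\}\le9\omega.$$
Thus Lemma B.1 applies.

**Conclusion.** Suppose that $\mathcal E$ holds and $y\notin S_\Pi$. The output $\theta$ then satisfies $\langle w_j,\theta\rangle\ge\|\theta\|/2$ for some $j$. Hence
$$N(\theta)\ge\sigma\|\theta\|/2=2\sqrt{12B/p}\,\|\theta\|\ge2\langle a_1,\theta\rangle.$$
By (5), $\theta$ is not accurate. Together with (6), this shows that the output is never accurate on $\mathcal E$. So on some valid instance the receiver is accurate with probability at most $0.08$, a contradiction. ∎

### B.3 Proof of Theorem 2

Here $N\equiv1$, and we use $\Sigma$ to spread the directions.

**Lemma B.2.** *Let $\nu$ be a compactly supported measure on $\mathbb R^p$ of mass at most one. There is a matrix $0\prec\Sigma\preceq I$ with $\mathrm{tr}\,\Sigma\ge p/2$ and*
$$Q:=\int\frac{\Sigma^{1/2}\theta\theta^\top\Sigma^{1/2}}{1+\theta^\top\Sigma\theta}\,d\nu(\theta)\preceq\frac2pI.$$

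*Proof.* Over positive definite matrices, minimize
$$\mathrm{tr}\,\Sigma-\ln\det\Sigma+\frac p2\int\ln(1+\theta^\top\Sigma\theta)\,d\nu(\theta).$$
The last term is nonnegative. The sum of the first two diverges when an eigenvalue tends to $0$ or $\infty$. So a minimizer exists.

Set the gradient to zero and multiply by $\Sigma^{1/2}$ on both sides. This gives $\Sigma+\frac p2Q=I$. Since $Q\succeq0$ and $\mathrm{tr}\,Q\le1$, all the claims follow. ∎

Suppose that $B\le c_0\lambda r/\epsilon$ and $B\le c_0\lambda\ln p/\ln(2/\lambda)$. By (3), for small $c_0$,
$$p\ge\max\{16\cdot2^BM,\ 96B,\ 19200\}.$$

Choose $K$ so large that $\sum_\pi\Pr(y\in\mathcal B_\pi,\ \|F_\pi(y)\|>K)\le0.01$. Apply Lemma B.2 to
$$\nu(\cdot)=2^{-B}\sum_\pi\Pr\big(y\in\mathcal B_\pi,\ \|F_\pi(y)\|\le K,\ F_\pi(y)\in\cdot\big),$$
and set
$$S_\pi=\{y\in\mathcal B_\pi:\ \|F_\pi(y)\|\le K,\ \|\Sigma^{1/2}F_\pi(y)\|\ge1\}.$$

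If $y\in S_\pi$ and $\langle u_\pi(y),w\rangle\ge1/2$, the integrand of $w^\top Qw$ at $F_\pi(y)$ is at least $1/8$. This event therefore has probability at most $16\cdot2^B/p\le1/M$. So $(S_\pi,u_\pi)$ is $M$-spread.

On $\mathcal E$, an accurate output $\theta$ satisfies
$$\tfrac12<\langle a_1,\theta\rangle\le\|\Sigma^{1/2}\theta\|\sqrt{24B/p},$$
and hence $\|\Sigma^{1/2}\theta\|\ge1$. By (6), it must have $\|\theta\|>K$. The average probability of an accurate output is thus at most $0.08+0.01$, a contradiction. ∎

## C Proofs of the Upper Bounds

**Lemma C.1.** *Let $f$ be $C^2$ with $\|\nabla^2f\|_*\le\tau$ everywhere. Let $\xi\sim N(0,\Gamma)$ with $\Gamma\preceq\sigma^2I$. Then for every $\theta$,*
$$|\mathbb Ef(\theta+\xi)-f(\theta)|\le\tau\sigma^2/2,\qquad\mathbb E\|\nabla f(\theta+\xi)-\nabla f(\theta)\|^2\le3\tau^2\sigma^2.$$

*Proof.* The first bound follows by integrating
$$\frac d{dt}\mathbb Ef(\theta+\sqrt t\,\xi)=\frac12\mathbb E\,\mathrm{tr}\big(\Gamma\nabla^2f(\theta+\sqrt t\,\xi)\big).$$

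For the second, the Gaussian Poincaré inequality bounds the total variance of $\nabla f(\theta+\xi)$ by $\sigma^2\mathbb E\|\nabla^2f\|_F^2\le\tau^2\sigma^2$. The bias is $\nabla H(\theta)$, where $H=\mathbb Ef(\cdot+\xi)-f$. We have $|H|\le\tau\sigma^2/2$ and $\|\nabla^2H\|\le2\tau$. A central difference with step $s$ gives $\|\nabla H\|\le\tau\sigma^2/(2s)+\tau s$. Taking $s=\sigma/\sqrt2$ gives $\|\nabla H\|^2\le2\tau^2\sigma^2$. ∎

### C.1 Proof of Theorem 3

**Protocol.** Client 1 runs the stochastic three-point method [18] and announces its moves. It divides its copy of $X$ by $\sqrt{1+\lambda}$ and splits the result into vectors $U_1,U_2,\ldots\sim N(0,I_p)$.

Another client multiplies its own copy by $\sqrt{1+\lambda}$ and obtains vectors $U_j+W_j$. Computing covariances shows that the $W_j$ are independent isotropic Gaussians, independent of all the $U_j$. Their variance per coordinate is $(1+\lambda)^2-1\le3\lambda$.

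Set
$$I=\lceil\log_4(20/\epsilon)\rceil,\quad\Delta_i=4^{-i}\Delta,\quad\bar\eta=\frac{\epsilon\sqrt{\mu\Delta}}{240\lambda\tau},\quad\eta_i=\min\Big\{\bar\eta,\frac{\sqrt{\mu\Delta_i}}{2\tau}\Big\},$$
where $\bar\eta=\infty$ if $\lambda=0$.

Start at $\theta=0$. Phase $i=1,\dots,I$ continues while $\mathrm{gap}(\theta)>\Delta_i$. In each step, client 1 takes a fresh $U_j$ and moves to the best of $\theta$ and $\theta\pm\eta_iU_j$. Each move and each end of a phase is announced with two bits. The other clients make the same moves with their own vectors.

**One step.** Let $e$ be the unit gradient direction, and write $U_j=\zeta e+U^\perp$. The candidate with sign $-\mathrm{sign}(\zeta)$ has the law of $\theta-\eta_i|\zeta|e+\eta_iU^\perp$. By Lemma C.1, smoothness and the PL condition, the new point $\theta'$ satisfies
$$\mathbb E\,\mathrm{gap}(\theta')\le\mathrm{gap}(\theta)-\eta_i\sqrt{2/\pi}\,\|\nabla\mathcal L(\theta)\|+\tau\eta_i^2\le\mathrm{gap}(\theta)-\tfrac12\eta_i\sqrt{\mu\,\mathrm{gap}(\theta)}.$$
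By concavity, $\sqrt{\mathrm{gap}}$ decreases in expectation by at least $\eta_i\sqrt\mu/4$.

**Cost.** Phase $i$ starts with gap at most $4\Delta_i$. By optional stopping, its length $n_i$ satisfies $\mathbb En_i\le8\eta_i^{-1}\sqrt{\Delta_i/\mu}$. Since $\sum_i\sqrt{\Delta_i}\le\sqrt\Delta$,
$$\mathbb E\sum_in_i\le1920\,\lambda r/\epsilon+16rI,\qquad\mathbb E\sum_in_i\eta_i^2\le8\bar\eta\sqrt{\Delta/\mu}.$$

**Accuracy.** Client 1 ends with gap at most $\epsilon\Delta/20$. Given the $U_j$, another client's model differs from it by a centered Gaussian with covariance at most $3\lambda\sum_in_i\eta_i^2\cdot I_p$. By Lemma C.1, this adds at most $\epsilon\Delta/20$ to the expected gap.

Stop the protocol at ten times the bound on its expected length. By two applications of Markov's inequality, each client fails with probability at most $1/5$.

**Optimality.** Since $\lambda\ln(2/\lambda)<1$, Theorem 1 gives $B\ge c_0\lambda r/\epsilon$ when $p\ge r/\epsilon^2$.

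For the other term, we use the counting argument of [7]. Let $n=\lfloor r/2\rfloor$ and
$$\mathcal L(\theta)=\frac\mu2\sum_{j\le n}(\theta_j-v_j)^2,$$
where $v$ is uniform in the $n$-dimensional ball of radius $\sqrt{2\Delta/\mu}$. Distribute this loss as in Appendix A. Given $y$, the receiver has at most $2^B$ possible outputs. Each is accurate for at most an $\epsilon^{n/2}$ fraction of the vectors $v$. Hence $2^B\epsilon^{n/2}\ge2/3$, so $B=\Omega(r\ln(1/\epsilon))$. ∎

### C.2 Proof of Theorem 4

Clipping ensures that $\|d_c\|\le D:=TG/\tau$ throughout. Write $\bar\theta=\frac1C\sum_cd_c$.

**One round.** Condition on the past. Before rounding, the coordinates of $z$ are independent $N(0,s^2/b)$ variables, where
$$s^2=\|\bar\theta\|^2+\frac\lambda{C^2}\sum_c\|d_c\|^2\le2D^2.$$
If $s=0$, then $\theta_c=\bar\theta=0$, so assume $s>0$.

Row $j$ of $R_c$ has covariance $v/b$ with $z_j$, where $v=\bar\theta+\frac\lambda Cd_c$ and $\|v\|\le2D$. Given $z$, the replica $\theta_c$ is therefore Gaussian with
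$$\text{mean }\ \bar\theta+\big(\|z\|^2/s^2-1\big)v,\qquad\text{covariance }\preceq\tfrac2b\|z\|^2I.$$
Since $b\|z\|^2/s^2\sim\chi_b^2$, the expected squared distance from this mean to $\bar\theta$ is at most $8D^2/b$. Also $\mathbb E[2\|z\|^2/b]\le4D^2/b$.

**Rounding.** The clients and the server round each coordinate to within $D/(b\sqrt p)$. This changes $z$ by at most $2D/\sqrt{bp}$ in norm. Since $\mathbb E\|R_c\|_F^2\le2p$, the expected squared change in $\theta_c$ is at most $8D^2/b$.

Abort if any client's message has norm above $10D\sqrt{C(T+1)}$. By Markov's inequality, this happens with probability at most $0.02$ over the whole run. Otherwise $O(\ln(pbCT))$ bits per coordinate suffice. We analyze the run without aborting.

Combine the shift of the mean, the Gaussian part (Lemma C.1) and the rounding error. This gives
$$\mathbb E\|\nabla\mathcal L_c(\theta_c)-\nabla\mathcal L_c(\bar\theta)\|^2\le\big(\sqrt8+\sqrt{12}+\sqrt8\big)^2\frac{\tau^2D^2}b\le\frac{100\,\tau^2D^2}b.$$

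**Convergence.** Let $E_t$ be the average over clients of these squared errors in round $t$. By the choice of $b$, we have $\mathbb E\sum_{t<T}E_t/(2\tau)\le\epsilon\Delta/1000$. So with probability at least $0.9$, the sum is at most $\epsilon\Delta/100$. Assume this event.

While $\mathrm{gap}(\bar\theta_t)\le2\Delta$, the true client gradients have norm at most $G$, so clipping does not increase the errors. Smoothness and the PL condition then give
$$\mathrm{gap}(\bar\theta_{t+1})\le(1-1/r)\,\mathrm{gap}(\bar\theta_t)+E_t/(2\tau).$$
By induction the gap stays below $2\Delta$, and $\mathrm{gap}(\bar\theta_T)\le\epsilon\Delta/50$.

**Output.** Smoothness implies $\mathrm{gap}(\theta+w)\le2\,\mathrm{gap}(\theta)+\tau\|w\|^2$. In the last round, apply this to the shift of the mean and to the rounding error, and apply Lemma C.1 to the Gaussian part. Conditionally on the past,
$$\mathbb E\,\mathrm{gap}(\theta_c)\le4\,\mathrm{gap}(\bar\theta_T)+28\,\tau D^2/b\le\epsilon\Delta/10.$$
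Each client therefore fails with probability at most $0.02+0.1+0.1<1/3$. The number of coordinates on each link is $2b(T+1)$, which gives the stated cost. ∎
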